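\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gap}{gap}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sep}{\begin{center}\rule{14cm}{0.4pt}\end{center}}

\title{Structure Learning for Markov Random Fields\\ with Noncommuting Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamilton, Koehler and Moitra \cite{HKM} proved that the graph of a bounded degree Markov random field with $r$-order interactions can be recovered from $O(\log n)$ samples in time $O(n^r\log n)$. Their proof rests on conditional independence, as do its later refinements.

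We prove the same bounds when the clique potentials are arbitrary Hermitian matrices, a setting in which conditional independence fails. In other words, the interaction graph of a quantum local Hamiltonian can be learned at every constant temperature from $O(\log n)$ copies of its Gibbs state, using single-site measurements and $O(n^r\log n)$ classical time. The proof goes through a game derived from complex interpolation, in which a suboptimal strategy can always be improved by adding a single term. The algorithm also works with bounded queries and with random erasures. For classical fields in these two models, it reduces the query size of \cite{HKM} from exponential to polynomial in the degree, and the sample complexity from doubly to singly exponential.
\end{abstract}

\section{Introduction}

\subsection{Background}

A \emph{Markov random field} with $r$-order interactions gives a configuration $x$ of $n$ nodes a probability proportional to $\exp(\sum_{|A|\le r}\theta^A(x_A))$. If we list these probabilities along the diagonal of a matrix, the definition reads
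\begin{equation}\label{gibbs}
\rho=\frac{e^{H}}{\tr e^{H}},\qquad H=\sum_{|A|\le r}\theta^A ,
\end{equation}
where each \emph{clique potential} $\theta^A$ is a diagonal matrix acting on the nodes of $A$. When the $\theta^A$ are allowed to be arbitrary Hermitian matrices, \eqref{gibbs} is the \emph{Gibbs state} of a quantum local Hamiltonian. (The sign and the temperature are absorbed into $H$.) We call the diagonal case \emph{classical}. In either case, the graph $G$ joins two nodes if they share a nonzero potential, and the \emph{structure learning problem} asks us to find $G$ from independent copies of $\rho$. In the classical case a copy is an ordinary sample.

The classical problem was solved for trees by Chow and Liu \cite{CL}, and for graphs of degree $D$ in time $n^{O(D)}$ by Bresler, Mossel and Sly \cite{BMS}. Bresler \cite{Bresler} removed the degree from the exponent for Ising models. Hamilton, Koehler and Moitra \cite{HKM} did so for all orders and alphabets: their main theorem gives $O(\log n)$ samples and $O(n^r\log n)$ time. The hidden constant is doubly exponential in $D$, and convex methods make it singly exponential \cite{VMLC,KM,WSD,VML}. All of these algorithms exploit the following property.

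\begin{quote}
Given the other nodes, the law of $X_u$ is an explicit function of the potentials that contain $u$. If a predictor of $X_u$ is not optimal, one of those potentials exposes its error.
\end{quote}

Noncommuting potentials destroy this property. There is no conditional law to predict, and the neighbors of $u$ need not separate it from the other nodes \cite{BP}. Accordingly, work on quantum Gibbs states has mostly taken $G$ as \emph{given} and estimated the potentials. Anshu et al.\ \cite{AAKS} showed that polynomially many copies suffice on lattices, and Haah, Kothari and Tang \cite{HKT} obtained optimal bounds at high temperature. Bakshi, Liu, Moitra and Tang \cite{BLMT} achieved polynomial time at every constant temperature, with polynomially many copies. The work closest to ours is that of Chen, Anshu and Nguyen \cite{CAN}, who need only $O(\log n)$ copies on a known graph of bounded degree. Their test at $u$ acts on a ball around $u$ whose radius grows with the inverse temperature and the precision. Guessing that ball would put these parameters in the exponent of $n$.

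Unknown graphs have been handled given access to time evolution \cite{BLMT2}, and at high temperature \cite{LTW}. Does the theorem of \cite{HKM} hold for quantum Gibbs states at every temperature?

\subsection{Our Techniques}

We show that it does. Let $a$ be a unitary acting on the node $u$. The commutator $[H,a]$ involves only the potentials that contain $u$. As in \cite{CAN}, we aim to approximate it in the Kubo--Martin--Schwinger (KMS) norm
\[
\|O\|_\rho=\|\rho^{1/4}O\rho^{1/4}\|_2 ,
\]
where $\|\cdot\|_2$ is the Frobenius norm. The square of this norm is not linear in $\rho$, so it is not the expectation of an observable. However, it is a classical fact that the KMS norm is the complex interpolation midpoint of the norms $\tr(\rho O^\dagger O)^{1/2}$ and $\tr(\rho OO^\dagger)^{1/2}$ \cite{PW,Kosaki}, and both of those can be measured.

We phrase this fact as a game, which takes the place of the guessing game of \cite{HKM}. Bob chooses a matrix-valued polynomial $b(z)$ with $b(0)=a$. Alice picks a random point $z$ of the unit circle and charges him one of the two measurable squared norms of $b(z)$, according to the half of the circle in which $z$ lies. His expected cost is at least $\|a\|_\rho^2$, and we call the excess his \emph{gap}. Our key observation is this:

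\begin{quote}
Every strategy has a direction along which its cost falls at a rate at least equal to its gap. This direction involves only one commutator with $H$.
\end{quote}

A good strategy may involve many nodes far from $u$. But Bob can reach it through steps that each bring in at most $r-1$ new nodes, and there are only $O(n^{r-1})$ such steps to try.

It remains to keep the strategy simple enough to be evaluated from few copies. We do this with a weighted $\ell_1$ penalty that is lowered in stages, in the manner of the stagewise lasso \cite{ZY}. Finally we pass from the KMS norm to the graph. Comparisons of this kind appear in \cite{AAKS,CAN}, and we give a short proof of the version we need.

\subsection{Our Results}

Our structural result holds for every Hermitian $H$.

\begin{theorem}\label{thm:intro-game}
Let $b$ be a strategy for Bob, and let $c(z)=z(1+z^2)b'(z)-\frac z\pi[H,b(z)]$. Then
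\[
-\frac{d}{dt}\cost(b-tc)\Big|_{t=0}\ \ge\ \gap(b)\ \ge\ \big\|b'(0)-\tfrac1\pi[H,a]\big\|_\rho^2 .
\]
\end{theorem}

This is proved in Lemma~\ref{lem:gap} and Theorem~\ref{thm:descent}. For learning we use the $\alpha,\beta$-non-degeneracy condition of \cite{HKM}, with the largest entry of a potential replaced by its operator norm (Definition~\ref{def:nondeg}). The two agree in the classical case, so our main theorem contains theirs.

\begin{theorem}\label{thm:intro-main}
Let $\rho$ be the Gibbs state of an $\alpha,\beta$-non-degenerate Hamiltonian with $r$-order interactions, on $n$ nodes of dimension at most $K$, whose unknown graph $G$ has degree at most $D$. The potentials need not commute. Then $G$ can be recovered with probability $1-\omega$ from $C'\log(n/\omega)$ copies of $\rho$ in time $C'n^r\log(n/\omega)$, where $C'$ depends only on $\alpha,\beta,D,r$ and $K$. The measurements are nonadaptive and act on single nodes, and all other computation is classical.
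\end{theorem}

Theorem~\ref{thm:main} gives the constants. To our knowledge, this is the first algorithm for quantum structure learning at all temperatures that uses logarithmically many copies and whose running time exponent depends only on $r$. The constant $C'$ is doubly exponential in a polynomial in $\beta$ and $D$. The same is true in \cite{HKM}, and in the bound of \cite{CAN} for general known graphs. We do not know whether this can be avoided in the quantum case.

\begin{remark}
The classical obstructions carry over. Order $\log n$ copies are necessary \cite{SW}, and time $n^{o(r)}$ would give an $n^{o(r)}$ algorithm for sparse parities with noise \cite{HKM,KM}.
\end{remark}

The algorithm only looks at marginals on a bounded number of nodes. It therefore extends to both models of partial observation in \cite{HKM}, and there it improves the classical bounds as well. Let $\gamma\ge1$ be an upper bound on $\sum_{A\ni u}\|\theta^A\|$ for all $u$.

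\begin{theorem}\label{thm:intro-partial}
In the setting of Theorem~\ref{thm:intro-main} there is an $\ell$, independent of $n$, such that $G$ can be learned in time $O(n^r\log n)$ from queries that each reveal at most $\ell$ nodes. It can also be learned in that time from $(K/q)^{O(\ell)}\log n$ copies in which each node is revealed with probability $q$. For classical fields with fixed $r$ and $K$ we can take $\ell=O(\gamma^2+\gamma\log(1/\alpha))$.
\end{theorem}

The precise statements are Theorems~\ref{thm:queries} and~\ref{thm:erasures}. In \cite{HKM} the query size is exponential in $\gamma$ and the number of samples is doubly exponential. For Ising models, singly exponential bounds were known for erasures \cite{GKK} and for statistics of order $O(\gamma)$ \cite{JSVLM}. We know of no earlier such bounds for general orders and alphabets. For fully observed classical samples, the constants of \cite{KM,VML} are better than ours.

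\section{Preliminaries}

Throughout, $n,r\ge2$ and $0<\alpha\le1$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten $p$-norm. Running times count arithmetic operations. The width $\lambda$ is defined in \eqref{width}, the constants $p$ and $M$ in \eqref{pM}, the parameters $L,\ell,\eta$ in \eqref{L}, and $\kappa,\tau,\epsilon$ in \eqref{tau}.

\subsection{Monomials and the Canonical Form}

Node $i$ carries the space $\mathbb C^{k_i}$, where $2\le k_i\le K$. Define the shift and clock matrices by $\mathsf X|x\rangle=|x+1 \bmod k_i\rangle$ and $\mathsf Z|x\rangle=e^{2\pi\mathrm ix/k_i}|x\rangle$. A \emph{monomial} is a tensor product with one factor $\mathsf X^s\mathsf Z^t$, $0\le s,t<k_i$, at each node. For qubits these are the Pauli strings, up to phase. The \emph{support} of a monomial is the set of nodes at which its factor is not the identity, and its \emph{size} is the number of such nodes.

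We use the following standard facts. Monomials are unitary, and they form an orthonormal basis of all matrices under the normalized trace. The adjoint of a monomial is a phase times a monomial with the same support. The products $PQ$ and $QP$ are phase multiples of a single monomial, which we denote by $P*Q$, and the map $Q\mapsto P*Q$ is injective.

Let $U_vO$ be the average of $VOV^\dagger$ over the $k_v^2$ monomials $V$ supported within $\{v\}$. Then $U_v$ annihilates the monomials whose support contains $v$ and fixes the others. Hence $\partial_v=1-U_v$ keeps exactly the monomials whose support contains $v$. For $O=\sum_Po_PP$ we write
\[
|O|_1=\sum_P\big(|\Re o_P|+|\Im o_P|\big),\qquad\text{so that}\qquad \|O\|\le\sum_P|o_P|\le|O|_1 .
\]

Expand $H=\sum_Qh_QQ$, dropping the multiple of the identity. The \emph{canonical form} of $H$ has the potentials $\theta^A=\sum_{\supp Q=A}h_QQ$. For diagonal $H$ these are the centered tensors of \cite{HKM}. A \emph{hyperedge} is a set $A$ with $\theta^A\ne0$, and it is \emph{maximal} if it lies in no other hyperedge. All hyperedges have size at most $r$. The graph $G$ joins the pairs that lie in a common hyperedge, and $\Gamma(u)$ is the neighborhood of $u$.

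\subsection{Non-Degeneracy}

\begin{definition}\label{def:nondeg}
$H$ is \emph{$\alpha,\beta$-non-degenerate} if $\|\theta^A\|\ge\alpha$ for every maximal hyperedge $A$, and $\|\theta^A\|\le\beta$ for every $A$.
\end{definition}

We use $\beta$ and $D$ only through a known bound $\lambda\ge1$ on the \emph{width}:
\begin{equation}\label{width}
\sum_{Q:\,u\in\supp Q}|h_Q|\le\lambda\qquad\text{for every }u .
\end{equation}
At most $K^{2r}$ monomials have a given support $A$, and their coefficients have Euclidean norm at most $\|\theta^A\|$. So we may take $\lambda=K^r\gamma$, and we may take $\gamma=\max\{1,\beta(D+1)^{r-1}\}$.

\subsection{Bounds on Commutators}

We treat the general and the classical case together. In the general case let $\sigma(P)$ be the size of the monomial $P$. In the classical case let it be the number of nodes at which $P$ is not diagonal. Call a monomial $Q$ \emph{adjacent} to $P$ if it has size at most $r$ and its support meets that of $P$. In the classical case we also require $Q$ to be diagonal.

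\begin{lemma}\label{lem:comm}
For every monomial $P$ we have $[H,P]=\sum_Qg_Q\,(P*Q)$, where $Q$ ranges over the monomials adjacent to $P$ and $\sum_Q|g_Q|\le2\lambda\sigma(P)$. The size of $P*Q$ exceeds that of $P$ by at most $r-1$, and in the classical case $\sigma(P*Q)=\sigma(P)$. Moreover $|\frac1\pi[H,\phi P]|_1\le\lambda\sigma(P)$ for every phase $\phi$.
\end{lemma}
\begin{proof}
A term $h_QQ$ of $H$ commutes with $P$ unless its support contains one of the $\sigma(P)$ counted nodes. In that case it contributes a multiple of $P*Q$ of modulus at most $2|h_Q|$, and \eqref{width} bounds the total. The claims about $P*Q$ follow from adjacency. The last claim holds because $|\Re x|+|\Im x|\le\sqrt2|x|$ and $2\sqrt2<\pi$.
\end{proof}

Set
\begin{equation}\label{pM}
(p,M)=(2r\lambda,\,2)\ \text{ in general},\qquad (p,M)=(2,\,e^\lambda)\ \text{ in the classical case}.
\end{equation}

\begin{lemma}\label{lem:imag}
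If $P$ is a monomial of size $k$ and $t=\pm\frac1{2p}$, then $\|\rho^tP\rho^{-t}\|\le M^k$.
\end{lemma}
\begin{proof}
Conjugation is multiplicative, so we may assume $k=1$. We have $\rho^tP\rho^{-t}=\sum_jt^jP_j/j!$, where $P_0=P$ and $P_{j+1}=[H,P_j]$. The monomials of $P_j$ have size at most $r(j+1)$. By Lemma~\ref{lem:comm} and induction, the moduli of the coefficients of $P_j$ sum to at most $(2r\lambda)^jj!$. So the series has norm at most $\sum_j2^{-j}=2$. In the classical case $\sigma\le1$ throughout. The sum for $P_j$ is then at most $(2\lambda)^j$, and the series has norm at most $e^{\lambda/2}$.
\end{proof}

\subsection{No Cancellation}

We need to know that a local matrix with a large coefficient cannot look small in the state $\rho$. It is convenient to work with the auxiliary norm
\[
\|O\|_*=\big\|\rho^{1/(2p)}\,O\,\rho^{1/(2p)}\big\|_p .
\]
We use the three lines theorem for Schatten norms (see \cite{Beigi}) in the following form. Let $f$ be a bounded continuous matrix-valued function on the strip $0\le\Re w\le1$ that is analytic in its interior. Suppose $\|f(w)\|\le B_0$ when $\Re w=0$, and $\|f(w)\|_2\le B_1$ when $\Re w=1$. Then $\|f(2/p)\|_p\le B_0^{1-2/p}B_1^{2/p}$ for all $p\ge2$.

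\begin{lemma}\label{lem:star}
Let $O$ be a matrix, $P$ a monomial of size $k$, and $v$ a node. Then
\begin{itemize}
\item[(a)] $|\tr(\rho O)|\le\|O\|_*\le\|O\|_\rho^{2/p}\,\|O\|^{1-2/p}$;
\item[(b)] $\|PO\|_*$ and $\|OP\|_*$ are at most $M^k\|O\|_*$;
\item[(c)] $\|U_vO\|_*\le M^2\|O\|_*$ and $\|\partial_vO\|_*\le M^3\|O\|_*$.
\end{itemize}
\end{lemma}
\begin{proof}
The first inequality in (a) is H\"older's inequality, since $\|\rho^{1-1/p}\|_{p/(p-1)}=1$. The second is the three lines theorem for $f(w)=\rho^{w/4}O\rho^{w/4}$. For (b), let $t=\frac1{2p}$, write $\rho^tPO\rho^t=(\rho^tP\rho^{-t})(\rho^tO\rho^t)$, and apply Lemma~\ref{lem:imag}. The product $OP$ is handled symmetrically. Part (c) follows from (b) and $1+M^2\le M^3$.
\end{proof}

\begin{lemma}\label{lem:coef}
Let $O=\sum_Po_PP$ and let $A$ be a set of nodes.
\begin{itemize}
\item[(a)] If all monomials of $O$ are supported within $A$, then $|o_P|\le M^{3|A|}\|O\|_*$ for every $P$.
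\item[(b)] Let $u\in A$ and $|A|\le r$. Suppose that each monomial of $O$ whose support contains $A\setminus\{u\}$ is supported within $A$. Then each such monomial has $|o_P|\le M^{6r-3}\|O\|_*$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), let $P$ be supported within $A$. Applying $U_v$ to $P^\dagger O$ for all $v\in A$ leaves $o_P$ times the identity, whose norm $\|\cdot\|_*$ is $|o_P|$. Now use parts (b) and (c) of Lemma~\ref{lem:star}. For (b), apply $\partial_v$ to $O$ for all $v\in A\setminus\{u\}$. This keeps exactly the monomials in question and multiplies the norm by at most $M^{3(r-1)}$. Then apply (a).
\end{proof}

Our measurable proxy for $\|O\|_*$ is
\[
\nu(O)=\tfrac12\tr\big(\rho\,(O^\dagger O+OO^\dagger)\big).
\]

\begin{lemma}\label{lem:nu}
If $|O|_1\le2\lambda$ and all monomials of $O$ have size at most $r$, then
\[
\Big(\frac{\|O\|_*}{2\lambda}\Big)^p\le\nu(O)\le2\lambda M^r\|O\|_* .
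\]
\end{lemma}
\begin{proof}
Work in an eigenbasis of $\rho$, with eigenvalues $\rho_i$. Then
\[
\nu(O)=\sum_{i,j}\frac{\rho_i+\rho_j}2|O_{ij}|^2\ge\sum_{i,j}\sqrt{\rho_i\rho_j}\,|O_{ij}|^2=\|O\|_\rho^2 .
\]
Lemma~\ref{lem:star}(a) gives $\|O\|_*\le2\lambda\|O\|_\rho^{2/p}$, which proves the lower bound. For the upper bound, expand $O^\dagger$ in monomials. By Lemma~\ref{lem:star}, both $|\tr(\rho P^\dagger O)|$ and $|\tr(\rho OP^\dagger)|$ are at most $M^r\|O\|_*$ for each monomial $P$ of $O$.
\end{proof}

\section{The Interpolation Game}

Fix a node $u$ and a monomial $a$ with support $\{u\}$. The {\sc InterpolationGame} is played as follows.

\sep
\begin{enumerate}\itemsep0pt
\item Bob chooses a polynomial $b(z)=\sum_jb_jz^j$ with matrix coefficients and $b_0=a$.
\item Alice draws $z$ uniformly from the unit circle.
\item Bob pays $\tr(\rho\,b(z)^\dagger b(z))$ if $\Re z>0$, and $\tr(\rho\,b(z)b(z)^\dagger)$ otherwise.
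\end{enumerate}
\sep

We call $b$ a \emph{strategy}. Its expected payment is $\cost(b)=\ip bb$, where for any two matrix polynomials we set, with $z=e^{\mathrm i\varphi}$,
\begin{equation}\label{ip}
\ip bc=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\tr\big(\rho\,b(z)^\dagger c(z)\big)\,d\varphi+\frac1{2\pi}\int_{\pi/2}^{3\pi/2}\tr\big(\rho\,c(z)b(z)^\dagger\big)\,d\varphi .
\end{equation}
On single terms this Hermitian form is
\begin{equation}\label{gram}
\ip{z^iR}{z^jP}=J_{j-i}\Big(\tr(\rho R^\dagger P)+(-1)^{j-i}\tr(\rho PR^\dagger)\Big),
\end{equation}
where $J_0=\frac12$ and $J_d=\frac{\sin(\pi d/2)}{\pi d}$ for $d\neq0$. In particular $|J_d|\le\frac12$, and $\ip{z^jP}{z^jP}=1$ for every monomial $P$. We define $\gap(b)=\cost(b)-\|a\|_\rho^2$.

For orientation, suppose that the field is classical and binary and that $a$ flips the spin at $u$. Then $\|a\|_\rho^2=\sum_x\sqrt{\Pr(x)\Pr(x^{\oplus u})}$, which is the optimal value of the interaction screening objective of \cite{VMLC}.

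\subsection{What a Good Strategy Reveals}

Let $w(z)=\frac1\pi\arctan z$. This function maps the open unit disc conformally onto the strip $|\Re w|<\frac14$. It satisfies $w(0)=0$ and $w'(z)=\frac1{\pi(1+z^2)}$. It extends continuously to the circle except at $\pm\mathrm i$, with $\Re w=\frac14$ on the right half and $\Re w=-\frac14$ on the left half. To a matrix polynomial $b$ we associate the function
\[
F^b(z)=\rho^{1/4-w(z)}\,b(z)\,\rho^{1/4+w(z)}=\sum_{j\ge0}F^b_jz^j .
\]
It is analytic in the disc, and it is bounded there because $\Re w$ is bounded. Since $\log\rho$ differs from $H$ by a scalar,
\begin{equation}\label{deriv}
(F^b)'(z)=\rho^{1/4-w(z)}\Big(b'(z)-\frac{[H,b(z)]}{\pi(1+z^2)}\Big)\rho^{1/4+w(z)} .
\end{equation}

\begin{lemma}\label{lem:gap}
For all matrix polynomials $b$ and $c$ we have $\ip bc=\sum_{j\ge0}\tr\big((F^b_j)^\dagger F^c_j\big)$. If $b$ is a strategy, then
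\[
\gap(b)=\sum_{j\ge1}\|F^b_j\|_2^2\ \ge\ \big\|b_1-\tfrac1\pi[H,a]\big\|_\rho^2 .
\]
\end{lemma}
\begin{proof}
On the right half of the circle we have $w=\frac14+\mathrm it$ with $t$ real, so $F^b=\rho^{-\mathrm it}\,b\,\rho^{1/2+\mathrm it}$. Because $\rho^{\mathrm it}$ is unitary, $\tr((F^b)^\dagger F^c)=\tr(\rho\,b^\dagger c)$ there. On the left half $F^b=\rho^{1/2-\mathrm it}\,b\,\rho^{\mathrm it}$, and $\tr((F^b)^\dagger F^c)=\tr(\rho\,c\,b^\dagger)$. Thus \eqref{ip} is the average of $\tr((F^b)^\dagger F^c)$ over the circle. The first claim is now Parseval's identity for bounded analytic functions.

For a strategy we have $F^b_0=\rho^{1/4}a\rho^{1/4}$, and \eqref{deriv} gives $F^b_1=\rho^{1/4}(b_1-\frac1\pi[H,a])\rho^{1/4}$. The second claim follows.
\end{proof}

\subsection{A Direction of Improvement for Bob}

By Lemma~\ref{lem:gap}, Bob wants $F^b$ to be constant. He can flatten it by pulling the disc toward the origin along a vector field. We use the field $-z(1+z^2)$, because it cancels the denominator in \eqref{deriv}.

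\begin{theorem}\label{thm:descent}
Let $b$ be a strategy, and define the polynomial
\begin{equation}\label{c}
c(z)=z(1+z^2)\,b'(z)-\frac z\pi\,[H,b(z)] .
\end{equation}
Then $c(0)=0$ and $2\Re\ip bc\ge\gap(b)$.
\end{theorem}
\begin{proof}
Write $F_j=F^b_j$ and $x_+=\max\{x,0\}$. By \eqref{deriv} we have $F^c=z(1+z^2)(F^b)'$. Hence $F^c_0=0$, and $F^c_j=jF_j+(j-2)_+F_{j-2}$ for $j\ge1$. For $j\ge3$ we use
\[
\Re\tr(F_j^\dagger F_{j-2})\ge-\tfrac12\|F_j\|_2^2-\tfrac12\|F_{j-2}\|_2^2 .
\]
For every finite $T$ this gives
\[
\sum_{j=1}^T\Re\tr(F_j^\dagger F^c_j)\ \ge\ \sum_{j=1}^T\Big(j-\frac{(j-2)_+}2-\frac j2\Big)\|F_j\|_2^2\ \ge\ \frac12\sum_{j=1}^T\|F_j\|_2^2 .
\]
Let $T\to\infty$ and apply Lemma~\ref{lem:gap} to both sides.
\end{proof}

The derivative of $\cost(b-tc)$ at $t=0$ is $-2\Re\ip bc$, so Theorem~\ref{thm:intro-game} follows.

\section{Implications for Local Search}

Bob cannot compute the direction $c$, because it depends on $H$. He can, however, list the terms that might occur in it. In this section we show that trying these terms one at a time is enough.

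\subsection{Moves and Penalties}

A \emph{term} of $b$ is a product $z^jP$, with $P$ a monomial, that has a nonzero coefficient in $b$. The map $b\mapsto c$ in \eqref{c} is linear, and it acts on terms by
\begin{equation}\label{cterm}
z^jP\ \longmapsto\ j\,z^jP+j\,z^{j+2}P-\tfrac1\pi z^{j+1}[H,P] .
\end{equation}

\begin{definition}
A \emph{move} at $b$ is $\pm1$ or $\pm\mathrm i$ times one of the following:
\begin{itemize}\itemsep0pt
\item $z^jP$ or $z^{j+2}P$, where $z^jP$ is a term of $b$ and $j\ge1$;
\item $z^{j+1}(P*Q)$, where $z^jP$ is a term of $b$ and $Q$ is adjacent to $P$.
\end{itemize}
\end{definition}

Give the term $z^jP$ the \emph{weight} $(j+1)2^{k/r}$, where $k$ is the size of $P$. Let $|b|_1=\sum_j|b_j|_1$. Let $N(b)$ be the same sum with the contribution of each term multiplied by its weight, so that $N$ is a norm over the reals and $N(b)\ge|b|_1$. For $\epsilon,\mu\in(0,1]$ we consider the objective
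\[
\Phi_\mu(b)=\cost(b)+\epsilon|b_1|_1+\mu N(b) .
\]
It is convex, and we write $\Phi_\mu'(b;e)$ for its one-sided derivative at $b$ in the direction $e$. We measure progress by
\begin{equation}\label{excess}
\Delta_\mu(b)=\Phi_\mu(b)-\|a\|_\rho^2-\epsilon\lambda=\gap(b)+\epsilon\big(|b_1|_1-\lambda\big)+\mu N(b).
\end{equation}
The next lemma says that at an approximate local minimum, the penalty $\mu N(b)$ accounts for a definite fraction of $\Delta_\mu(b)$. Lowering $\mu$ therefore makes progress.

\begin{lemma}\label{lem:local}
Let $b$ be a strategy, and let $\sigma\ge1$ be an upper bound on $\sigma(P)$ over its terms $z^jP$. If $\Phi_\mu'(b;e)\ge-3\mu$ for every move $e$ at $b$, then
\[
\Delta_\mu(b)\le16\lambda\sigma\cdot\mu N(b).
\]
\end{lemma}
\begin{proof}
Let $c$ be as in \eqref{c}. We bound $\Phi_\mu'(b;-c)$ from both sides.

For the lower bound, take the real and imaginary parts of the coefficients as coordinates. By \eqref{cterm} and Lemma~\ref{lem:comm}, $-c$ is a nonnegative combination of moves, one for each of its nonzero coordinates, and the multipliers sum to $|c|_1$. The same two facts give $|c|_1\le(2+\lambda\sigma)N(b)$. The cost is differentiable, and both penalties are sums of functions of single coordinates. So the derivative is additive over this combination, and
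\begin{equation}\label{lower}
\Phi_\mu'(b;-c)\ge-3\mu(2+\lambda\sigma)N(b).
\end{equation}

For the upper bound we treat the three parts of $\Phi_\mu$ in turn. By Theorem~\ref{thm:descent}, the derivative of the cost is at most $-\gap(b)$.

Next, the coefficient of $z$ in $b-tc$ is $(1-t)b_1+\frac t\pi[H,a]$, and $|\frac1\pi[H,a]|_1\le\lambda$. So the derivative of $\epsilon|b_1|_1$ is at most $\epsilon(\lambda-|b_1|_1)$.

Finally, let $\phi\in\{\pm1,\pm\mathrm i\}$ and let $P$ have size $k$. Passing from $b$ to $b-tc$ replaces $\phi z^jP$ by
\[
(1-tj)\,\phi z^jP-tj\,\phi z^{j+2}P+\tfrac t\pi z^{j+1}[H,\phi P] .
\]
For small $t>0$, Lemma~\ref{lem:comm} bounds the value of $N$ on this polynomial by
\[
2^{k/r}\Big((1-tj)(j+1)+tj(j+3)+2t(j+2)\lambda\sigma\Big)\le(j+1)2^{k/r}\big(1+t(2+4\lambda\sigma)\big).
\]
By the triangle inequality, $N(b-tc)\le(1+t(2+4\lambda\sigma))N(b)$. Altogether,
\begin{equation}\label{upper}
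\Phi_\mu'(b;-c)\le-\gap(b)+\epsilon(\lambda-|b_1|_1)+\mu(2+4\lambda\sigma)N(b).
\end{equation}
Combining \eqref{lower} and \eqref{upper} with \eqref{excess} gives $\Delta_\mu(b)\le(9+7\lambda\sigma)\mu N(b)$. This proves the lemma because $\lambda\sigma\ge1$.
\end{proof}

\subsection{A Greedy Strategy for Bob}

Given $\epsilon\in(0,1]$, set
\begin{equation}\label{L}
L=\begin{cases}\lceil(3/\epsilon)^{128r\lambda}\rceil&\text{in general},\\ 1+\lceil32\lambda\log(3/\epsilon)\rceil&\text{in the classical case},\end{cases}
\qquad \ell=9rL,\qquad \eta=\frac{4^{-L}}{12}.
\end{equation}
For now, assume we have an \emph{accurate oracle}: given a monomial $P$ of size at most $\ell$, it returns $\tr(\rho P)$ up to an arbitrary error of modulus at most $\eta$. For a move $e$ we have
\begin{equation}\label{change}
\cost(b+\mu e)-\cost(b)=2\mu\Re\ip be+\mu^2 .
\end{equation}
We estimate $\Phi_\mu(b+\mu e)-\Phi_\mu(b)$ by expanding $\ip be$ with \eqref{gram}, calling the oracle, and computing the penalties exactly. The procedure {\sc Greedy}$(a,\epsilon)$ is the following.

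\sep
\begin{enumerate}\itemsep0pt
\item Set $b:=a$.
\item For $s=1,\dots,L$, run \emph{stage $s$} with $\mu:=2^{-s}$: while some move $e$ at $b$ has estimated change $\Phi_\mu(b+\mu e)-\Phi_\mu(b)$ at most $-\mu^2$, set $b:=b+\mu e$.
\item Return $b_1$.
\end{enumerate}
\sep

\begin{theorem}\label{thm:greedy}
Suppose that $H$ has $r$-order interactions and satisfies \eqref{width}. With an accurate oracle, {\sc Greedy}$(a,\epsilon)$ uses $K^{O(\ell)}n^{r-1}$ operations and oracle calls, and its output satisfies
\[
\big\|b_1-\tfrac1\pi[H,a]\big\|_\rho^2\le2\lambda\epsilon\qquad\text{and}\qquad|b_1|_1\le2\lambda .
\]
Every monomial of $b_1$ is supported within a set of at most $r$ nodes that contains $u$.
\end{theorem}
\begin{proof}
\emph{The strategy stays small.} During stage $s$, all coordinates of $b$ are integer multiples of $\mu=2^{-s}$. We claim that $\Phi_\mu(b)\le3$ at all times. This holds initially, since $\cost(a)=1$ and $N(a)\le2$. Halving $\mu$ does not increase the objective, so it remains to check the accepted moves.

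Suppose that $\Phi_\mu(b)\le3$ at some point of stage $s$. Then $N(b)\le3/\mu$. Every nonzero coordinate has modulus at least $\mu$, so the weights of the terms of $b$ sum to at most $3\cdot4^s$. Hence $b$ has at most $3\cdot4^s$ terms, and their monomials have size at most $r(2s+2)\le4rs$. The monomial of a move has size at most $5rs$. So every oracle call has size at most $9rs\le\ell$.

By \eqref{gram} and \eqref{change}, the estimated change is wrong by at most
\[
2\mu\,|b|_1\,\eta\le6\eta\le\mu^2/2 .
\]
An accepted move therefore lowers $\Phi_\mu$ by at least $\mu^2/2$. This proves the claim. Since $\Phi_\mu\ge0$, it also shows that stage $s$ accepts at most $6\cdot4^s$ moves.

\emph{Each stage makes progress.} At the end of stage $s$, every move has $\Phi_\mu(b+\mu e)-\Phi_\mu(b)\ge-\frac32\mu^2$. The coordinates of $b$ are multiples of $\mu$, so both penalties are affine on the segment from $b$ to $b+\mu e$. By \eqref{change}, the difference therefore equals $\mu\Phi_\mu'(b;e)+\mu^2$. Thus $\Phi_\mu'(b;e)\ge-3\mu$, and Lemma~\ref{lem:local} applies. We may use it with $\sigma_s=4rs$ in general, and with $\sigma_s=1$ in the classical case, where all monomials of $b$ are diagonal away from $u$.

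Let $\Delta^{(s)}$ be the value of $\Delta_\mu(b)$ at the end of stage $s$. Halving $\mu$ lowers this value by $\mu N(b)/2$, and the moves of the next stage can only lower it further. Hence
\[
\Delta^{(s+1)}\le\Big(1-\frac1{32\lambda\sigma_s}\Big)\Delta^{(s)},\qquad \Delta^{(1)}\le3 .
\]
In general this gives $\Delta^{(L)}\le3L^{-1/(128r\lambda)}$, because $\sum_{s<L}1/s\ge\log L$. In the classical case it gives $\Delta^{(L)}\le3e^{-(L-1)/(32\lambda)}$. In both cases $\Delta^{(L)}\le\epsilon$. By \eqref{excess}, the final strategy satisfies
\[
\gap(b)+\epsilon|b_1|_1\le\epsilon(1+\lambda)\le2\lambda\epsilon .
\]
Both bounds now follow from Lemma~\ref{lem:gap}. A new term of degree one in $z$ can only arise as $z(a*Q)$ with $Q$ adjacent to $a$, which gives the statement about supports.

\emph{Running time.} At most $\ell K^{2r}n^{r-1}$ monomials are adjacent to a given monomial of $b$. So there are $O(4^L\ell K^{2r}n^{r-1})$ moves at any time, and each is evaluated with $O(4^L)$ oracle calls. The list of moves is scanned $O(4^L)$ times in total.
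\end{proof}

\section{Applications}

\subsection{Learning the Graph}

Set
\begin{equation}\label{tau}
\kappa=\frac{\alpha}{(K^2M^6)^r},\qquad \tau=\Big(\frac\kappa{2\lambda}\Big)^p,\qquad \epsilon=\frac1{2\lambda}\Big(\frac{\tau}{12\lambda^2M^{r+3}}\Big)^p ,
\end{equation}
and define $L,\ell,\eta$ by \eqref{L}. Then $\log(1/\epsilon)=O(p^2\log(\lambda K^rM^r/\alpha))$, and so
\begin{equation}\label{ell}
\ell=\begin{cases}(\lambda K^r/\alpha)^{O(r^3\lambda^3)}&\text{in general},\\ O\big(r^2\lambda^2+r\lambda\log(K^r/\alpha)\big)&\text{in the classical case}.\end{cases}
\end{equation}
The algorithm {\sc GibbsNbhd} at the node $u$ is the following.

\sep
\begin{enumerate}\itemsep0pt
\item For each monomial $a$ with support $\{u\}$, let $B_a$ be the output of {\sc Greedy}$(a,\epsilon)$.
\item For each $a$ and each node $v\ne u$ that occurs in $B_a$, estimate $\nu(\partial_vB_a)$ by expanding it in monomials and calling the oracle.
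\item Return the nodes $v$ for which some estimate exceeds $3\tau/4$.
\end{enumerate}
\sep

\begin{lemma}\label{lem:signal}
Suppose that $\|\theta^A\|\ge\alpha$ for every maximal hyperedge $A$, and let $v\ne u$. If $v\notin\Gamma(u)$, then $\partial_v[H,a]=0$ for all $a$. If $v\in\Gamma(u)$, then $\|\frac1\pi\partial_v[H,a]\|_*\ge2\kappa$ for some $a$.
\end{lemma}
\begin{proof}
Every monomial of $[H,a]$ has the form $a*Q$, where $h_Q\ne0$ and $u\in\supp Q$. Its support agrees with that of $Q$ outside $u$. This proves the first claim.

For the second, take a maximal hyperedge $A$ that contains $u$ and $v$. Some $Q$ with support $A$ has $|h_Q|\ge\alpha K^{-2r}$. For each monomial $a$ supported within $\{u\}$, write $aQa^\dagger=\phi_aQ$. The phases $\phi_a$ average to zero because $U_uQ=0$. So some $a$, necessarily not the identity, has $\Re\phi_a\le0$. For this $a$,
\begin{equation}\label{phase}
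[Q,a]=(1-\phi_a)Qa,\qquad |1-\phi_a|\ge1 .
\end{equation}
Hence the coefficient of $a*Q$ in $O=\frac1\pi\partial_v[H,a]$ has modulus at least $\alpha/(\pi K^{2r})$. Since $A$ is maximal, $O$ satisfies the hypothesis of Lemma~\ref{lem:coef}(b). Therefore $\|O\|_*\ge M^3\kappa/\pi\ge2\kappa$.
\end{proof}

\begin{lemma}\label{lem:correct}
Under the hypotheses of Theorem~\ref{thm:greedy} and Lemma~\ref{lem:signal}, {\sc GibbsNbhd} with an accurate oracle returns $\Gamma(u)$.
\end{lemma}
\begin{proof}
Let $E_a=B_a-\frac1\pi[H,a]$. By Theorem~\ref{thm:greedy} we have $\|E_a\|_\rho^2\le2\lambda\epsilon$ and $\|E_a\|\le3\lambda$. Lemma~\ref{lem:star} and the choice of $\epsilon$ give
\begin{equation}\label{err}
\|E_a\|_*\le3\lambda(2\lambda\epsilon)^{1/p},\qquad \|\partial_vE_a\|_*\le\frac{\tau}{4\lambda M^r}\le\kappa .
\end{equation}
Lemma~\ref{lem:nu} applies to $\partial_vB_a$, and we combine it with Lemma~\ref{lem:signal}. If $v\notin\Gamma(u)$, then $\partial_vB_a=\partial_vE_a$, so $\nu(\partial_vB_a)\le\tau/2$ for every $a$. If $v\in\Gamma(u)$, then some $a$ has $\|\partial_vB_a\|_*\ge\kappa$. For that $a$, the node $v$ occurs in $B_a$ and $\nu(\partial_vB_a)\ge\tau$.

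The estimates in Step 2 use monomials of size at most $2r$. Their error is at most $|B_a|_1^2\,\eta\le4\lambda^2\eta$. This is less than $\tau/4$, because $\eta\le\epsilon/12$ and $\epsilon\le\tau/(12\lambda^2)$.
\end{proof}

We implement the oracle with random local measurements, as in \cite{CW,HKP}.

\begin{lemma}\label{lem:oracle}
Let $m\ge8K^{4\ell}\eta^{-2}\big(\ell\log(nK^2)+\log(4/\omega)\big)$. With probability at least $1-\omega$, nonadaptive single-node measurements on $m$ copies of $\rho$ provide an accurate oracle. Each call takes $O(m\ell)$ operations.
\end{lemma}
\begin{proof}
On each copy and at each node $i$, independently choose one of the $k_i^2$ matrices $V_i=\mathsf X^s\mathsf Z^t$ uniformly at random. Measure in an eigenbasis of $V_i$ and record the eigenvalue $y_i$. For a monomial $P=\bigotimes_iP_i$ of size at most $\ell$, let
\[
Y_P=\prod_{i\in\supp P}k_i^2\,\mathbf 1_{V_i=P_i}\,y_i .
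\]
This variable has mean $\tr(\rho P)$ and modulus at most $K^{2\ell}$. The oracle returns its average over the copies. By Hoeffding's inequality for the real and imaginary parts, the error exceeds $\eta$ with probability at most $4\exp(-m\eta^2/(8K^{4\ell}))$. We take a union bound over all monomials of size at most $\ell$, of which there are at most $(nK^2)^\ell$. In particular the calls may be chosen adaptively.
\end{proof}

In the classical case a sample $x$ is the product state $|x\rangle$, on which these measurements can be simulated with random coins. So the algorithm is then entirely classical.

\begin{theorem}\label{thm:main}
Let $H$ have $r$-order interactions on $n$ nodes of dimension at most $K$. Suppose that $H$ satisfies \eqref{width} and that $\|\theta^A\|\ge\alpha$ for every maximal hyperedge $A$. Let $\ell$ be as in \eqref{ell}. Given $K^{O(\ell)}\log(n/\omega)$ copies of $\rho$, running {\sc GibbsNbhd} at every node recovers $G$ with probability at least $1-\omega$. The total time is $K^{O(\ell)}n^r\log(n/\omega)$.
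\end{theorem}
\begin{proof}
Use one oracle from Lemma~\ref{lem:oracle} for all nodes. Since $\eta^{-2}=144\cdot16^L$, it needs $m=K^{O(\ell)}\log(n/\omega)$ copies. When it is accurate, all neighborhoods are correct by Lemma~\ref{lem:correct}. There are at most $K^2n$ runs of {\sc Greedy}, each with $K^{O(\ell)}n^{r-1}$ operations and oracle calls. Step 2 adds $K^{O(\ell)}$ calls per node, since each $B_a$ has at most $3\cdot4^L$ terms. We halt the algorithm if it exceeds these bounds, which can happen only when the oracle is inaccurate.
\end{proof}

Taking $\lambda=K^r\max\{1,\beta(D+1)^{r-1}\}$ proves Theorem~\ref{thm:intro-main}.

\begin{remark}
The same procedure estimates the potentials. For $Q$ with $u\in\supp Q$, choose $a$ as in \eqref{phase}, and read off an estimate of $h_Q$ from the coefficient of $a*Q$ in $B_a$. Its error is at most $\pi$ times the modulus of the corresponding coefficient of $E_a$. The first bound in \eqref{err} holds for every $\epsilon$, so $\|E_a\|_*$ can be made as small as we wish.

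If $Q$ has size $r$, Lemma~\ref{lem:coef}(b) bounds the error by $\pi M^{6r-3}\|E_a\|_*$. This needs neither a degree bound nor non-degeneracy. For example, all couplings of a two-body Hamiltonian of bounded width can be estimated to any fixed accuracy from $O(\log n)$ copies in time $O(n^2\log n)$.

For smaller $Q$, first learn $G$. Then rerun {\sc Greedy}, allowing a move of degree one in $z$ only if it is supported within $\Gamma(u)\cup\{u\}$. The direction $-c$ is still a combination of allowed moves, so Theorem~\ref{thm:greedy} still holds. Lemma~\ref{lem:coef}(a) now bounds every error by $\pi M^{3(D+1)}\|E_a\|_*$.
\end{remark}

\subsection{Learning with Bounded Queries}

An \emph{$\ell$-bounded query} names a set of at most $\ell$ nodes and receives those nodes from a fresh copy of $\rho$. For classical fields this is the query model of \cite{HKM}.

\begin{theorem}\label{thm:queries}
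Under the hypotheses of Theorem~\ref{thm:main}, $G$ can be recovered with probability at least $1-\omega$ from $\ell$-bounded queries. The number of queries and the running time are $K^{O(\ell)}n^r\log(n/\omega)$.
\end{theorem}
\begin{proof}
The algorithm makes at most $T=K^{O(\ell)}n^r$ oracle calls. To answer a call $P$, query $\supp P$ a total of $\lceil8\eta^{-2}\log(4T/\omega)\rceil$ times. Each time, measure the factors of $P$ and multiply the eigenvalues. Return the average of these products. Given the past, Hoeffding's inequality shows that the answer is wrong by more than $\eta$ with probability at most $\omega/T$. A union bound and Lemma~\ref{lem:correct} complete the proof.
\end{proof}

\subsection{Learning with Random Erasures}

Now suppose that each node of each copy is revealed with a known probability $q>0$, independently of everything else, and is otherwise marked as erased.

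\begin{theorem}\label{thm:erasures}
Under the hypotheses of Theorem~\ref{thm:main}, $G$ can be recovered with probability at least $1-\omega$ from $(K/q)^{O(\ell)}\log(n/\omega)$ copies with erasures, in time $(K/q)^{O(\ell)}n^r\log(n/\omega)$.
\end{theorem}
\begin{proof}
In the proof of Lemma~\ref{lem:oracle}, replace $y_i$ by $y_i/q$ if node $i$ is revealed and by $0$ if it is erased. The mean of $Y_P$ is unchanged, and its modulus is at most $(K^2/q)^\ell$. So the lemma holds with $m$ multiplied by $q^{-2\ell}$. The rest of the proof of Theorem~\ref{thm:main} is unaffected.
\end{proof}

Theorem~\ref{thm:intro-partial} follows from the last two theorems and \eqref{ell}, with $\lambda=K^r\gamma$.

\end{document}
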